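# Empirical likelihood for regression derivatives without undersmoothing: a Wilks theorem for local $k$-convex fitting

Claude

*Autonomous unpublished manuscript*

We construct empirical likelihood confidence intervals for a derivative $m^{(j)}(x)$ of a regression function at an interior point $x$. We assume that a higher derivative $m^{(k)}$, $k>j\ge1$, the design density and the conditional variance are continuous and non-zero at $x$, and that the errors have a locally bounded conditional moment of order greater than two. The local polynomial is replaced by a local fit whose $k$th derivative has one sign. For any bandwidth with $h\to0$ and $nh^{2k+1}\to\infty$ in probability, however it is chosen from the data, the empirical log-likelihood ratio converges to a continuous law that depends only on $k$ and $j$. The resulting interval has asymptotically exact coverage and length of order $n^{-(k-j)/(2k+1)}$, and to first order it does not depend on $h$. When $k-j$ is odd, the limit law is stochastically no larger than $\chi_1^2$. The proof also gives the pointwise limit theory of $k$-convex least squares regression for every $k\ge2$.

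*Keywords:* bandwidth selection; derivative function; empirical likelihood; $k$-monotone function; nonparametric regression; Wilks phenomenon

## 1. Introduction

Suppose that we observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$. Write $f$ for the density of $X$, and put
$$m(x)=\mathrm E(Y\mid X=x),\qquad \sigma^2(x)=\operatorname{var}(Y\mid X=x).$$
A normal approximation interval for $m'(x)$ involves $f$, $\sigma^2$ and higher derivatives of $m$. Empirical likelihood (Owen 1988, 1990) offers a way to avoid estimating them. Chen and Qin (2000) applied it to $m(x)$, and Qin and Tsao (2005) to $m'(x)$.

The theorem of Qin and Tsao leaves three difficulties. Its limit is a scaled $\chi_1^2$ law, and the scale $1+m^2(x)/\sigma^2(x)$ must be estimated. It assumes undersmoothing, $nh^5\to0$. Finally, the length of the interval is governed by $h$, whose selection they leave as an open problem.

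Later work has relaxed undersmoothing. Calonico, Cattaneo and Farrell (2022) study robust bias correction and its coverage-optimal bandwidths. Fang, Guo, Hong and Qiao (2025) develop robust bias correction for empirical likelihood. Armstrong and Kolesár (2020) allow for the bias through a known smoothness bound. In each of these methods the interval depends to first order on a bandwidth or a smoothness constant. Searching over bandwidths calls for larger critical values (Armstrong and Kolesár 2018).

This paper removes all three difficulties at interior points where a higher derivative does not vanish. If $m^{(k)}$ is continuous and non-zero at $x$, it has one sign near $x$. Imposing that sign on a local fit therefore requires no global shape assumption. We show that such a fit finds the scale $n^{-1/(2k+1)}$ by itself in any window of larger order on which the sign persists. Its empirical likelihood ratio has a limit free of $m$, $f$, $\sigma^2$, the error distribution and the bandwidth.

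For example, take $k=2$ and $m''(x)\ne0$. Every data-dependent bandwidth with $h\to0$ and $nh^5\to\infty$ gives, to first order, the same interval for $m'(x)$. Its length is of order $n^{-1/5}$, and the unscaled $\chi_1^2$ critical value gives at least the nominal asymptotic coverage.

The closest earlier results concern shape constraints. Banerjee and Wellner (2001) found a universal likelihood ratio limit for monotone functions, and Doss and Wellner (2019) found one for the mode of a log-concave density. Deng, Han and Sen (2023) gave pivotal intervals for a convex regression function and its derivative, using an estimate of a constant error variance. These results correspond to $k\le2$, and for $k=2$ they build on the limit theory of Groeneboom, Jongbloed and Wellner (2001a, b).

For general $k$, Mammen (1991) obtained global rates. The pointwise theory has been obstructed by the *gap problem*, which is to show that the fit has knots within $O_p(n^{-1/(2k+1)})$ of $x$. For $k$-monotone densities, Balabdaoui and Wellner (2007) reduced this to a conjecture on Hermite spline interpolation. Balabdaoui, Foucart and Wellner (2013) disproved the conjecture and suggested a way around it. We know of no complete proof for general $k$. We solve the regression version of the problem by a localized energy inequality and an iteration over scales, a method borrowed from elliptic regularity theory (Giaquinta 1983).

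Two further ideas come from elsewhere. We work directly with the ball of admissible weights, as do Duchi, Glynn and Namkoong (2021) and Namkoong (2026). The latter obtains a squared Gaussian distance as the limit for non-smooth functions of a finite-dimensional mean. Our $\chi_1^2$ bound combines the isoperimetric inequality of Borell (1975) with asymptotic median-unbiasedness, the property on which Kuchibhotla, Balakrishnan and Wasserman (2024) base their intervals.

Section 2 describes the method and states the results. Section 3 compares it with undersmoothing and records its limitations. The proofs are in Section 4.

## 2. Empirical likelihood for derivatives via local $k$-convex fitting

### 2.1. Local $k$-convex regression

Fix integers $k>j\ge1$. A function $g$ on an open interval is *$k$-convex* if $g^{(k-2)}$ exists and is convex. Its distributional derivative $g^{(k)}$ is then a non-negative measure, whose support points are the *knots* of $g$. We use the biweight kernel $K(u)=(1-u^2)_+^2$.

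Let $\hat\tau\in\{-1,1\}$ be the sign of the leading coefficient of the ordinary local polynomial fit of degree $k$, with kernel $K$ and bandwidth $h$. For a probability vector $\mathbf p$ with positive entries, let $\hat m_{\mathbf p}$ be any minimizer of
$$\sum_{i=1}^np_iK\Big(\frac{X_i-x}{h}\Big)\{Y_i-g(X_i)\}^2 \tag{1}$$
over the functions $g$ such that $\hat\tau g$ is $k$-convex on $(x-h,x+h)$. A minimizer exists (see Section 4). Write $\hat m$ for the fit with $p_i=1/n$.

Our assumptions refer to an interval $I_0=[x-h_0,x+h_0]$, where $h_0>0$ need not be known.

**Condition 1.** *The function $m$ is $k$ times differentiable on $I_0$. Both $f$ and $|m^{(k)}|$ are bounded away from zero and infinity on $I_0$, and $f$ and $m^{(k)}$ are continuous at $x$.*

**Condition 2.** *The function $\sigma^2$ is continuous and positive at $x$, and $\sup_{u\in I_0}\mathrm E\{|Y-m(X)|^s\mid X=u\}<\infty$ for some $s>2$.*

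**Condition 3.** *The bandwidth $h$ is any statistic such that $P(h\le h_0)\to1$ and $nh^{2k+1}\to\infty$ in probability.*

Put
$$b_n=\Big[\frac{\sigma^2(x)}{nf(x)\{m^{(k)}(x)\}^2}\Big]^{1/(2k+1)},\qquad a_n=m^{(k)}(x)\,b_n^{k-j}.$$
These quantities are used only in the analysis.

The limit is described by a least squares problem on the whole line, of the kind studied by Groeneboom *et al.* (2001a) and Balabdaoui and Wellner (2007). Let $\mathcal Y$ be the set of continuous functions $y$ with $y(0)=0$ and
$$[y]:=\sup_{R\ge1}R^{-2}\sum_{l\in\mathbb Z,\,|l|\le R}\big(\operatorname{osc}_{[l,l+1]}y\big)^2<\infty .$$
Given $y\in\mathcal Y$, we seek a $k$-convex $g$ on $\mathbb R$ and a continuous $H$ such that, with $r(t)=g(t)-t^k/k!$,
$$H\ge0,\qquad \int H\,\mathrm dg^{(k-1)}=0,\qquad (-1)^kH^{(k)}=r-y',\qquad \int_{-R}^R(r^2+H)\,\mathrm dt=O(R^2). \tag{2}$$
The differential equation is understood in the sense of distributions, and the last relation as $R\to\infty$. Lemma 3 shows that there is exactly one such $g$, which we denote by $g[y]$.

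Let $W$ be a two-sided standard Brownian motion. It belongs to $\mathcal Y$ almost surely. Put $\psi=g[W]^{(j)}(0+)$.

**Theorem 1.** *Under Conditions 1–3,*
$$\{\hat m^{(j)}(x+)-m^{(j)}(x)\}/a_n\xrightarrow{\mathcal L}\psi .$$
*Moreover, for each fixed $N$, the fit $\hat m$ has at least $N$ knots on each side of $x$ within distance $O_p(n^{-1/(2k+1)})$.*

### 2.2. The empirical likelihood ratio for $m^{(j)}(x)$

Let $\Lambda(\mathbf p)=-2\sum_i\log(np_i)$ and $T(\mathbf p)=\hat m_{\mathbf p}^{(j)}(x+)$. Define the empirical log-likelihood ratio by
$$l(\theta)=\max\Big[\inf\{\Lambda(\mathbf p):T(\mathbf p)\ge\theta\},\ \inf\{\Lambda(\mathbf p):T(\mathbf p)\le\theta\}\Big], \tag{3}$$
where all minimizers of (1) are admitted. If $T$ is single-valued and continuous, (3) equals Owen's $\inf\{\Lambda(\mathbf p):T(\mathbf p)=\theta\}$. The form (3) allows for jumps of $T$. The set $I_n(c)=\{\theta:l(\theta)\le c\}$ is always an interval.

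For $v\in L^2(\mathbb R)$, put $W^v(t)=W(t)+\int_0^tv$ and $g_v=g[W^v]$. Define
$$d_+=\inf\{\|v\|:g_v^{(j)}(0+)\ge0\},\qquad d_-=\inf\{\|v\|:g_v^{(j)}(0-)\le0\},$$
and let $\mathbb D_{k,j}=\max(d_+,d_-)^2$. The law of $\mathbb D_{k,j}$ depends only on $k$ and $j$.

**Theorem 2.** *Under Conditions 1–3,*
$$l\big(m^{(j)}(x)\big)\xrightarrow{\mathcal L}\mathbb D_{k,j}.$$
*The limit is finite and has no atoms. If $k-j$ is odd, then*
$$P(\mathbb D_{k,j}>c)\le P(\chi_1^2>c)\qquad\text{for all }c\ge0.$$

To describe the interval itself, put
$$U_+(z)=\sup_{\|v\|\le z}g_v^{(j)}(0+),\qquad U_-(z)=\inf_{\|v\|\le z}g_v^{(j)}(0-).$$

**Theorem 3.** *Assume Conditions 1–3 and fix $z>0$. The endpoints of $\{I_n(z^2)-m^{(j)}(x)\}/a_n$ converge jointly in law to $U_-(z)$ and $U_+(z)$, where $-\infty<U_-(z)<U_+(z)<\infty$ almost surely. For any two bandwidths satisfying Condition 3, the corresponding endpoints of $I_n(z^2)$ differ by $o_p(|a_n|)$.*

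Let $c_\alpha$ be the $1-\alpha$ quantile of $\mathbb D_{k,j}$. By Theorem 2,
$$P\{m^{(j)}(x)\in I_n(c_\alpha)\}=1-\alpha+o(1).$$
By Theorem 3, the length is of exact order $n^{-(k-j)/(2k+1)}$. This is the minimax estimation rate for functions with a bounded $k$th derivative (Stone 1980). When $k-j$ is odd, the $\chi_1^2$ quantile gives the same order of length and at least the nominal limiting coverage.

## 3. Comparison with undersmoothing

Consider the model simulated by Qin and Tsao (2005). There $X$ is uniform on $[0,1]$, $m(u)=\sin u$, $\sigma(u)=0.5e^u$ and the errors are normal. At $x=0.5$, Conditions 1 and 2 hold for every $k$ and every $h_0<0.5$, so even the fixed bandwidth $h=0.4$ is allowed. The standard error of the local linear slope is of order $(nh^3)^{-1/2}$. This gives the following comparison for $m'(x)$.

| Fit | Bandwidth | Order of precision | Calibration |
|---|---|---|---|
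| Local linear | $5(n\log n)^{-1/5}$ | $n^{-1/5}(\log n)^{3/10}$ | $\chi_1^2$ with estimated scale |
| Local linear | $3n^{-1/3}$ | $1$ | $\chi_1^2$ with estimated scale |
| $k=2$ | any in Condition 3 | $n^{-1/5}$ | $\mathbb D_{2,1}$, bounded by $\chi_1^2$ |
| $k=3$ | any in Condition 3 | $n^{-2/7}$ | $\mathbb D_{3,1}$ |
| $k=4$ | any in Condition 3 | $n^{-1/3}$ | $\mathbb D_{4,1}$, bounded by $\chi_1^2$ |

A local polynomial of degree $k$ with $h=cn^{-1/(2k+1)}$ also attains these rates, but its interval depends to first order on $c$. Our interval adopts the scale $b_n$, including its dependence on $f(x)$, $\sigma^2(x)$ and $m^{(k)}(x)$, without estimating it. We make no claim that the constant in its length is smaller.

The results hold for each fixed distribution. They do not assert uniform coverage over a smoothness class, for which adaptation is limited by the results of Low (1997). They do not cover boundary points or points where $m^{(k)}(x)=0$. Problem (1) is convex for each $\mathbf p$, but the outer optimization in (3) need not be. We have not tabulated $\mathbb D_{k,j}$ or studied finite-sample performance.

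## 4. Proofs of theorems

We first check that (1) has a minimizer. Let $x_1<\dots<x_N$ be the design points in the window. If $N\le k$, polynomials attain every vector of fitted values, so suppose that $N>k$.

Modulo polynomials of degree less than $k$, the value vectors of $k$-convex functions are the non-negative mixtures of the vectors $((x_i-u)_+^{k-1})_{i\le N}$. It suffices to take $u\in[x_2,x_{N-1}]$, because a knot in an extreme spacing gives a positive multiple of the vector for $x_2$ or $x_{N-1}$. For these $u$, the $k$th divided differences are B-spline values. They form a compact set of non-zero vectors with non-negative entries. The cone that they generate is closed, so the minimum is attained.

The first three lemmas are deterministic. A *problem* consists of a number $L\ge4$, a function $m_*$ on $(-L,L)$, and finitely many points $t_i\in(-L,L)$ carrying masses $\nu_i^\circ>0$ and $\omega_i^\circ\in\mathbb R$. Write $\nu^\circ$ and $\omega^\circ$ for the corresponding measures, and put
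$$\nu=K(\cdot/L)\nu^\circ,\qquad\omega=K(\cdot/L)\omega^\circ.$$
A *fit* is a $k$-convex $g$ on $(-L,L)$ that minimizes
$$\int r^2\,\mathrm d\nu-2\int r\,\mathrm d\omega,\qquad r=g-m_* .$$

Let $Z_l$ be the supremum of $|\omega^\circ(J)|$ over intervals $J\subset[l,l+1]$. The problem is *$M$-regular* if $M^{-1}\le m_*^{(k)}\le M$ and, for some $\delta\in(0,1]$:

- (a) $M^{-1}|J|\le\nu^\circ(J)\le M|J|$ for all intervals $J\subset(-L,L)$ with $|J|\ge\delta/(8k)$;
- (b) $\sum_{|l|\le R}Z_l^2\le MR^2$ for all $R\ge1$;
- (c) $\sum_{|t_i|>L-\delta}K(t_i/L)(\omega_i^\circ)^2/\nu_i^\circ\le ML^2$.

In Lemmas 1 and 2, constants $C$ depend only on $k$ and $M$. By (b) and the Cauchy–Schwarz inequality, $|\omega^\circ(J)|\le CL^{3/2}$ for every interval $J$. Summation by parts gives
$$\Big|\int_J\varphi\,\mathrm d\omega^\circ\Big|\le\big(\sup_J|\varphi|+\operatorname{Var}_J\varphi\big)\sup_{J'\subset J}|\omega^\circ(J')|, \tag{4}$$
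where $\operatorname{Var}$ denotes total variation and $J'$ ranges over intervals.

For a fit $g$, put $\rho=r\nu-\omega$ and
$$H(t)=\frac1{(k-1)!}\int(u-t)_+^{k-1}\,\mathrm d\rho(u).$$
We may add to $g$ any positive multiple of $(\cdot-t)_+^{k-1}$. We may also rescale the restriction of $g^{(k)}$ to a compact interval, upwards or downwards. Optimality therefore gives
$$H\ge0,\qquad\int H\,\mathrm dg^{(k-1)}=0,\qquad(-1)^kH^{(k)}=\rho. \tag{5}$$

Finally, fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. Put $\chi_R=\chi(\cdot/R)$.

**Lemma 1.** (i) *In an $M$-regular problem, let $J$ be an interval of length $\ell\ge\delta/2$ whose concentric double $J^*$ lies in $(-L,L)$. For any $k$-convex $g$ and $0\le i\le k-1$,*
$$\ell^i\sup_J|r^{(i)}|\le C\Big\{\Big(\ell^{-1}\int_{J^*}r^2\,\mathrm d\nu^\circ\Big)^{1/2}+\ell^k\Big\}. \tag{6}$$

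(ii) *Let $F$ and $G$ be continuous functions whose $k$th derivatives are locally finite measures. For an interval $J$ of length $\ell$ and $1\le i\le k$,*
$$\sup_J|F^{(k-i)}|\le C\Big\{\ell^{i-1}\operatorname{osc}_JF^{(k-1)}+\ell^{i-k-1}\int_J|F|\,\mathrm dt\Big\}. \tag{7}$$
*If $1/\eta$ is a positive integer and $[-2R,2R]$ is partitioned into intervals $J$ of length $\eta R$, then*
$$\begin{aligned}
&\Big|\int\chi_RF\,\mathrm dG^{(k-1)}-(-1)^k\int\chi_RG\,\mathrm dF^{(k-1)}\Big|\\
&\quad\le C\Big(\int_{-2R}^{2R}G^2\,\mathrm dt\Big)^{1/2}\bigg[\eta\Big\{\sum_J\frac{(\operatorname{osc}_JF^{(k-1)})^2}{|J|}\Big\}^{1/2}+\frac{\int_{-2R}^{2R}|F|\,\mathrm dt}{\eta^kR^{k+1/2}}\bigg].
\end{aligned} \tag{8}$$

**Proof.** (i) Let $S$ be the expression in braces in (6). Subtract from both $g$ and $m_*$ the Taylor polynomial of $m_*$ of degree $k-1$ at the centre of $J$. Then $\ell^i|m_*^{(i)}|\le C\ell^k$ on $J^*$, so it suffices to bound the derivatives of $g$.

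By (a), every subinterval of $J^*$ of length $\ell/(4k)$ contains a point where $|g|\le CS$. Choose $k$ such points, at least $\ell/(4k)$ apart, in $J$ and in each component of $J^*\setminus J$. The divided differences of order $k-1$ over the two outer groups are at most $CS\ell^{1-k}$ in absolute value. They are averages of the non-decreasing function $g^{(k-1)}/(k-1)!$, so $|g^{(k-1)}|\le CS\ell^{1-k}$ on $J$.

The Taylor polynomial of $g$ of degree $k-2$ at the centre is then bounded by $CS$ at the chosen points of $J$. This bounds its coefficients, and (6) follows.

(ii) For (7), scale to $\ell=1$ and subtract from $F$ a Taylor polynomial of degree $k-1$. The remainder and its first $k-1$ derivatives are bounded by $\operatorname{osc}_JF^{(k-1)}$. Now use the equivalence of norms on polynomials of degree less than $k$.

For (8), integrate by parts $k$ times, which is justified by mollifying $G$. By Leibniz's rule, the left-hand side is at most $C\sum_{i=1}^kR^{-i}\int_{-2R}^{2R}|F^{(k-i)}G|\,\mathrm dt$. By (7), with $\ell=\eta R$,
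$$R^{-2i}\int_J|F^{(k-i)}|^2\,\mathrm dt\le C\eta^{2i}\Big\{\ell^{-1}(\operatorname{osc}_JF^{(k-1)})^2+\ell^{-2k-1}\Big(\int_J|F|\,\mathrm dt\Big)^2\Big\}.$$
Sum over $J$ and apply the Cauchy–Schwarz inequality. □

The next lemma is the main step.

**Lemma 2.** *For any fit in an $M$-regular problem, put*
$$A(R)=\int_{[-R,R]}r^2\,\mathrm d\nu+\int_{-R}^RH\,\mathrm dt.$$
*If $L$ exceeds a constant depending on $k$ and $M$, then*
$$A(R)\le C(R^2+R^{2k+2}/L),\qquad1\le R\le L/2.$$

**Proof.** *Step 1: a bound at the scale of the window.* Write $\|r\|_\nu^2=\int r^2\,\mathrm d\nu$. Since $m_*$ is $k$-convex, $\|r\|_\nu^2\le2\int r\,\mathrm d\omega$.

Consider the intervals $J=\pm[L-2\ell,L-\ell]$ for $\ell=L/2,L/4,\dots$, stopping at the first $\ell\le\delta$. On $J^*$ the function $K(\cdot/L)$ is of exact order $(\ell/L)^2$, and its derivative is $O(\ell/L^2)$. By (6), the supremum norm and the variation of $K(\cdot/L)r$ on $J$ are at most
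$$C(\ell^{1/2}L^{-1}\|r\|_\nu+\ell^k).$$
Apply (4) on these intervals. On the remaining points use (c) and the Cauchy–Schwarz inequality. This gives
$$\|r\|_\nu^2\le C(L\|r\|_\nu+L^{k+3/2}),$$
and hence $\|r\|_\nu^2\le CL^{2k}$. The definition of $H$ and (4) now yield
$$H\le CL^{k-1}(L^{1/2}\|r\|_\nu+L^{3/2})\le CL^{2k-1/2}.$$
Therefore
$$A(L/2)\le CL^{2k+1/2}. \tag{9}$$

*Step 2: passage from $4R$ to $R$.* Let $1/\eta\le R\le L/8$ and $B=A(4R)+R^2$. By (5),
$$(-1)^k\int\chi_Rr\,\mathrm dH^{(k-1)}-\int\chi_RH\,\mathrm dr^{(k-1)}
=\int\chi_Rr^2\,\mathrm d\nu+\int\chi_RHm_*^{(k)}\,\mathrm dt-\int\chi_Rr\,\mathrm d\omega . \tag{10}$$
The first two terms on the right sum to at least $A(R)/M$.

On $[-L/2,L/2]$ we have $K(\cdot/L)\ge9/16$. Applying (6) to the unit intervals that meet $[-2R,2R]$, we obtain
$$\sum_l\sup_{[l,l+1]}(|r|+|r'|)^2\le CB.$$
Thus $\int_{-2R}^{2R}r^2\,\mathrm dt\le CB$. By (4) and (b), also
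$$\Big|\int\chi_Rr\,\mathrm d\omega\Big|\le CRB^{1/2}\le\eta B+C\eta^{-1}R^2 .$$

For an interval $J$ of length $\eta R\ge1$, the last equation in (5), together with (a) and (4), gives
$$\frac{(\operatorname{osc}_JH^{(k-1)})^2}{|J|}\le C\Big(\int_Jr^2\,\mathrm d\nu+\sum_{l:\,[l,l+1]\cap J\ne\emptyset}Z_l^2\Big).$$
The sum of these quantities over the partition is at most $CB$. We now bound the left-hand side of (10) by (8), with $F=H$ and $G=r$. Since $\int_{-2R}^{2R}H\,\mathrm dt\le A(4R)\le\{A(4R)B\}^{1/2}$, we get
$$A(R)\le C\Big[\eta+\eta^{-k}\Big\{\frac{A(4R)}{R^{2k+1}}\Big\}^{1/2}\Big]B+C\eta^{-1}R^2 .$$

Put $\gamma=4^{-2k-2}$. Choosing first $\eta$ and then $\epsilon>0$ small enough, we conclude that
$$A(4R)\le\epsilon(4R)^{2k+1}\quad\Longrightarrow\quad A(R)\le\gamma A(4R)+CR^2. \tag{11}$$

*Step 3: iteration.* Under its hypothesis, (11) gives
$$A(R)\le\epsilon R^{2k+1}/4+CR^2\le\epsilon R^{2k+1},$$
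provided that $R$ exceeds a constant $R_*\ge1/\eta$. By (9), the hypothesis holds at $4R=L/2$ when $L$ is large. We may therefore apply (11) successively at $R_q=4^{-q}L/2$, for as long as $R_q\ge R_*$. Since $16\gamma<1$,
$$A(R_q)\le\gamma^qA(L/2)+CR_q^2\sum_{i\ge0}(16\gamma)^i\le C(R_q^{2k+2}/L+R_q^2).$$
Monotonicity of $A$ covers the other values of $R$. □

For a measure $\omega^\circ$, write $\omega^\circ(t)=\omega^\circ((0,t])$ if $t\ge0$, and $\omega^\circ(t)=-\omega^\circ((t,0])$ if $t<0$.

**Lemma 3.** *For each $y\in\mathcal Y$, exactly one $g=g[y]$ satisfies (2). Moreover:*

(i) *Consider a sequence of $M$-regular problems with $L\to\infty$, in which $m_*(t)\to t^k/k!$, $\nu^\circ(t)\to t$ and $\omega^\circ(t)\to y(t)$ locally uniformly. Then any sequence of fits converges to $g[y]$ locally uniformly, together with the derivatives up to order $k-2$.*

(ii) *If $y_n\to y$ locally uniformly and $\sup_n[y_n]<\infty$, then $g[y_n]\to g[y]$ in the same sense.*

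**Proof.** *Uniqueness.* Let $(g_1,H_1)$ and $(g_2,H_2)$ satisfy (2). Put $G=g_1-g_2$, $F=H_1-H_2$ and $a(R)=\int_{-R}^RG^2\,\mathrm dt$. Then $(-1)^kF^{(k)}=G$, and
$$\int\chi_RF\,\mathrm dG^{(k-1)}=-\int\chi_RH_1\,\mathrm dg_2^{(k-1)}-\int\chi_RH_2\,\mathrm dg_1^{(k-1)}\le0 .$$
Also $(\operatorname{osc}_JF^{(k-1)})^2\le|J|\int_JG^2\,\mathrm dt$ and $\int_{-2R}^{2R}|F|\,\mathrm dt=O(R^2)$. With $\eta$ small enough, (8) gives for $R\ge1$
$$a(R)\le Ca(2R)^{1/2}\{\eta\,a(2R)^{1/2}+\eta^{-k}R^{3/2-k}\}\le\tfrac18a(2R)+C'R^{3-2k}.$$
Since $a(R)=O(R^2)$, iteration yields $a(R)\le2C'R^{3-2k}$. This tends to zero and $a$ is non-decreasing, so $G=0$.

*Convergence.* By Lemma 2, (6) and (7), the functions $r$ and $H$ and their first $k-1$ derivatives are locally bounded, uniformly along the sequence. The same holds for $m_*$. Every subsequence thus has a further subsequence along which $g$ converges in the stated sense and $H$ converges locally uniformly.

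The limit of $g$ is $k$-convex, and the measures $g^{(k)}$ converge vaguely. The measures $\rho$ converge to $r-y'$ as distributions. Hence (5) passes to the limit, and Lemma 2 gives the growth condition in (2). Uniqueness now proves (i).

*Existence.* Apply (i) with $L=N\to\infty$, $m_*(t)=t^k/k!$, $t_i=i/N$, $\nu_i^\circ=1/N$ and $\delta=1$. Take $\omega_i^\circ=y(i/N)-y((i-1)/N)$ if $|t_i|\le N-1$, and $\omega_i^\circ=0$ otherwise. For large $N$ these problems are $M$-regular, with $M$ depending only on a bound for $[y]$.

Part (ii) follows by applying (i) to a diagonal sequence of such problems. □

Since $g^{(k-2)}$ is convex, convergence $g_n\to g$ in the sense of Lemma 3 implies that
$$g^{(j)}(0-)\le\liminf g_n^{(j)}(0-)\le\limsup g_n^{(j)}(0+)\le g^{(j)}(0+). \tag{12}$$
The two extreme terms coincide if $j\le k-2$.

If $v_n\to v$ weakly in $L^2$, then $W^{v_n}\to W^v$ locally uniformly and $[W^{v_n}]$ is bounded. By Lemma 3(ii), (12) and weak compactness, the extrema $U_\pm(z)$ are finite and attained. So are the infima $d_\pm$, whenever they are finite. The same semicontinuity shows that all these quantities are measurable.

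**Lemma 4.** (i) *For each $y\in\mathcal Y$, the knots of $g[y]$ are unbounded in both directions.*

(ii) *Almost surely, $U_+$ is strictly increasing and $U_-$ is strictly decreasing.*

(iii) *For each $z\ge0$, almost surely,*
$$U_+(z)=\sup_{\|v\|\le z}g_v^{(j)}(0-),\qquad U_-(z)=\inf_{\|v\|\le z}g_v^{(j)}(0+).$$

(iv) *We have $P(\psi=0)=0$ and $0<P(\psi>0)<1$. If $k-j$ is odd, then $P(\psi>0)=1/2$.*

**Proof.** (i) Otherwise $r$ is a polynomial of degree $k$ on a half-line, contrary to the growth condition in (2).

(ii) Fix $v$ and let $\mu=g_v^{(k)}$. Choose compact intervals $J_-\subset(-\infty,-1)$ and $J_+\subset(1,\infty)$, each with at least $k$ knots in its interior. The Gram matrix of $1,u,\dots,u^{k-1}$ with respect to $\mu$ is non-singular on each interval. Hence there are polynomials $q_\pm$ with
$$\int_{J_\pm}(t-u)^{k-1}q_\pm(u)\,\mathrm d\mu(u)=\mp t^j\qquad\text{for all }t.$$
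The function
$$\varphi(t)=\sum_\pm\int_{J_\pm}(t-u)_+^{k-1}q_\pm(u)\,\mathrm d\mu(u)$$
has compact support and equals $t^j$ on $[-1,1]$. Its $k$th derivative has a bounded density with respect to $\mu$.

For small $|\epsilon|$, the function $g_v+\epsilon\varphi$ is therefore $k$-convex. It satisfies (2) for $W^{v+\epsilon\varphi}$, with the same $H$. Thus $g_{v+\epsilon\varphi}=g_v+\epsilon\varphi$. Apply this at a $v$ attaining $U_+(z)$ or $U_-(z)$.

(iii) A translate of $t^k/k!$ differs from it by a polynomial of degree less than $k$. By uniqueness, replacing $y$ by $y(t_0+\cdot)-y(t_0)$ replaces $r$ by $r(t_0+\cdot)$. Translation also preserves the law of $W$ and the balls of $L^2$.

Only $j=k-1$ needs proof. Put $u^\pm(t)=\sup_{\|v\|\le z}g_v^{(k-1)}(t\pm)$. These functions are finite, and $u^-(t)\le u^+(t)\le u^-(t')$ for $t<t'$. They therefore agree outside a countable set. The law of $u^+(t)-u^-(t)$ does not depend on $t$, so Fubini's theorem gives $u^+(0)=u^-(0)$ almost surely. The argument for $U_-$ is the same.

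(iv) Take $y=W$, so that $r$ is a stationary process. We first show that $\{H=0\}$ almost surely has Lebesgue measure zero. A derivative vanishes at every non-isolated zero of a differentiable function. Hence $H^{(k-1)}=0$ at all but countably many points of $\{H=0\}$. By (2), $W$ agrees at these points with the $C^1$ function $\text{const}+\int_0^tr$.

If this set had positive measure, then for a set of $t$ of positive measure and some integer $N$,
$$\epsilon^{-1}\operatorname{Leb}\{u\in(0,\epsilon):|W(t+u)-W(t)|\le Nu\}\to1\qquad(\epsilon\downarrow0).$$
For fixed $t$ and $N$, the expectation of the left-hand side tends to zero, so this event has probability zero. Fubini's theorem proves the claim.

On each component of $\{H>0\}$, the function $r^{(j)}$ is a polynomial of degree $k-j\ge1$. Thus $r^{(j)}\ne0$ almost everywhere, and stationarity gives $P(\psi=0)=0$.

If $\psi$ had one sign almost surely, then $r^{(j-1)}$ would be strictly monotone in a fixed direction. This is impossible, because $r^{(j-1)}(0)$ and $r^{(j-1)}(1)$ have the same law.

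Finally, (2) is invariant under
$$\big(y(t),g(t),H(t)\big)\mapsto\big((-1)^{k+1}y(-t),\,(-1)^kg(-t),\,H(-t)\big).$$
This map preserves the law of $W$. By (iii) with $z=0$, the one-sided derivatives at $0$ agree almost surely. Hence $\psi$ and $(-1)^{k-j}\psi$ have the same law. □

We now return to the data. By Darboux's theorem, $m^{(k)}$ has one sign on $I_0$. Replacing $Y$ by $-Y$ if necessary, we take it to be positive. For $X_i\in I_0$, put
$$n_1=nf(x)b_n,\qquad t_i=\frac{X_i-x}{b_n},\qquad u_i=\frac{Y_i-m(X_i)}{\sigma(x)\sqrt{n_1}}.$$
Let $P_x$ be the Taylor polynomial of $m$ at $x$ of degree $k-1$. Given $\mathbf p$, put $w_i=np_i$ and define a problem by
$$L=\frac h{b_n},\qquad m_*(t)=\frac{(m-P_x)(x+b_nt)}{m^{(k)}(x)b_n^k},\qquad\nu_i^\circ=\frac{w_i}{n_1},\qquad\omega_i^\circ=w_iu_i .$$
Note that $m^{(k)}(x)b_n^k=\sigma(x)/\sqrt{n_1}$. If $\hat\tau=1$ and $h\le h_0$, the transformation that takes $m$ to $m_*$ therefore takes $\hat m_{\mathbf p}$ to a fit $g$ of this problem, and
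$$\{T(\mathbf p)-m^{(j)}(x)\}/a_n=g^{(j)}(0+). \tag{13}$$
By Condition 1, $m_*^{(k)}$ is bounded away from zero and infinity, and $m_*(t)\to t^k/k!$ locally uniformly.

**Lemma 5.** *Assume Conditions 1–3. Every subsequence has a further subsequence along which the samples and $W$ can be defined on one probability space so that, almost surely, $L\to\infty$ and the following hold.*

(i) *For any $z\ge0$ and any $\mathbf p_n$ with $\limsup\Lambda(\mathbf p_n)\le z^2$, the problems are eventually $M$-regular for some fixed $M$, and $\nu^\circ(t)\to t$ locally uniformly. Every subsequence has a further one along which $\omega^\circ(t)\to W^v(t)$ locally uniformly, for some $v$ with $\|v\|\le z$.*

(ii) *For every compactly supported step function $v$, there are $\mathbf p_n$ with $\Lambda(\mathbf p_n)\to\|v\|^2$ and $\omega^\circ(t)\to W^v(t)$ locally uniformly.*

(iii) *Eventually $h\le h_0$ and $\hat\tau=1$.*

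**Proof.** Let $N_n$, $W_n$ and $Q_n$ be the measures with masses $1/n_1$, $u_i$ and $u_i^2$ at the points $t_i$. Since $n_1\to\infty$ and $f$ is continuous at $x$, we have $N_n(t)\to t$ locally uniformly in probability.

Given the design, the $u_i$ are independent and centred. Over a fixed bounded interval $J$, their conditional variances sum to $|J|+o_p(1)$. Their conditional absolute $s$th moments sum to $O_p(n_1^{1-s/2})$. The invariance principle and the law of large numbers for triangular arrays give $W_n\to W$ in law and $Q_n(t)\to t$ in probability, both locally uniformly.

Let $Z_l^0$ be the supremum of $|W_n(J)|$ over intervals $J\subset[l,l+1]$, and put
$$S_n=\sup_{R\ge1}R^{-2}\sum_{|l|\le R}\{(Z_l^0)^2+Q_n([l,l+1])\}.$$
By Doob's inequality, the summands have uniformly bounded expectations. Summing over dyadic $R$ shows that $\mathrm ES_n$ is bounded.

Take $\delta=n_1^{-1/2}$ and divide $[-h_0/b_n,h_0/b_n]$ into equal cells of length between $\delta/(64k)$ and $\delta/(32k)$. The number of cells is polynomial in $n$, and each expected count is of order $\sqrt{n_1}$. By Chernoff's inequality, with probability tending to one all counts are within a factor of two of their expectations. Let $E_n$ be the event that this holds and $h\le h_0$.

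Pass to a subsequence along which $(W_n,Q_n,N_n,S_n,1/L,1_{E_n})$ converges in law. Apply Skorokhod's representation, and draw each sample from its conditional law given this vector. We then have almost sure convergence, $S_n$ is bounded, and $E_n$ holds eventually. Since the limit of $Q_n$ is continuous, $\max_{|t_i|\le R}|u_i|\to0$ for each $R$. Fix such an outcome.

(i) We have $\Lambda(\mathbf p)=2\sum_i(w_i-1-\log w_i)$, a sum of non-negative terms. If it is bounded, then the $w_i$ are bounded away from zero and infinity, and $\sum_i(w_i-1)^2\le C$. Together with $E_n$, this gives (a).

The Cauchy–Schwarz inequality gives $\nu^\circ(t)\to t$ and, for intervals $J\subset(-L,L)$,
$$|\omega^\circ(J)-W_n(J)|\le CQ_n(J)^{1/2}. \tag{14}$$
Since $S_n$ is bounded, (b) follows. For $|t|>L-\delta$ we have $K(t/L)\le4/(n_1L^2)$. The sum in (c) is therefore at most $CL^{-2}Q_n([-L,L])\le CS_n$.

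By (14), every subsequence has a further one along which $\omega^\circ(t)-W_n(t)$ converges locally uniformly to a continuous function $V$. For $\beta<1$ and $w>0$,
$$\beta(w-1)\le(w-1-\log w)-\beta-\log(1-\beta).$$
Take $\beta=\varphi(t_i)u_i$, where $\varphi$ is a compactly supported step function, and sum over $i$. In the limit,
$$\int\varphi\,\mathrm dV\le(z^2+\|\varphi\|^2)/2.$$
Rescaling $\varphi$ gives $|\int\varphi\,\mathrm dV|\le z\|\varphi\|$. Hence $V(t)=\int_0^tv$ for some $v$ with $\|v\|\le z$.

(ii) Put $\beta_i=v(t_i)u_i$ for $X_i\in I_0$, and $\beta_i=0$ otherwise. Then $\max_i|\beta_i|\to0$, $\sum_i\beta_i=O(1)$ and $\sum_i\beta_i^2\to\|v\|^2$. Take $w_i=(1+\beta_i)/(1+\bar\beta)$, where $\bar\beta=n^{-1}\sum_i\beta_i$. Taylor's expansion gives $\Lambda(\mathbf p_n)\to\|v\|^2$. Also
$$(1+\bar\beta)\,\omega^\circ(t)=W_n(t)+\int_0^tv\,\mathrm dQ_n\to W^v(t)$$
locally uniformly.

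(iii) Take equal weights, and let $\pi$ be the monic orthogonal polynomial of degree $k$ for $\nu$. Its $k$ roots are distinct and lie in $(-L,L)$. The sign $\hat\tau$ is that of $\int\pi m_*\,\mathrm d\nu+\int\pi\,\mathrm d\omega$.

Subtract from $m_*$ its interpolating polynomial at the roots of $\pi$. The remainder is $\pi$ times a $k$th divided difference of $m_*$, so
$$\int\pi m_*\,\mathrm d\nu\ge\frac1{M\,k!}\int\pi^2\,\mathrm d\nu\ge L^{2k+1}/C .$$
The last step uses (a) on a subinterval of $[-L/2,L/2]$ whose length and distance from the roots are at least $L/(3k+3)$. By (4), $|\int\pi\,\mathrm d\omega|\le CL^{k+3/2}$, which is of smaller order. □

To prove the limit statements, it suffices to show almost sure convergence in the representation of Lemma 5, because the limiting laws do not depend on the subsequence.

**Proof of Theorem 1.** Apply Lemma 5(i) with equal weights and $z=0$. By Lemma 3(i), the fits converge to $g[W]$. The first assertion follows from (12), (13) and Lemma 4(iii).

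The measures $g^{(k)}$ converge vaguely, so every neighbourhood of a knot of $g[W]$ eventually contains a knot of the fit. The second assertion follows from Lemma 4(i). □

**Proof of Theorem 2.** Fix $z>0$, and let $E_n^-(z)\le E_n^+(z)$ be the endpoints of $\{I_n(z^2)-m^{(j)}(x)\}/a_n$. We first show that, almost surely,
$$E_n^\pm(z)\to U_\pm(z). \tag{15}$$

If $\theta_n\in I_n(z^2)$, there are $\mathbf p_n$ with $\Lambda(\mathbf p_n)\le z^2+1/n$ and $T(\mathbf p_n)\ge\theta_n$. Lemma 5(i), Lemma 3(i), (12) and (13) then give $\limsup E_n^+(z)\le U_+(z)$.

Conversely, let $v$ be a compactly supported step function with $\|v\|<z$. The weights of Lemma 5(ii) eventually satisfy $T(\mathbf p_n)\in I_n(z^2)$. Hence $\liminf E_n^+(z)\ge g_v^{(j)}(0-)$. Such functions are dense in the ball of radius $z$, and $v\mapsto g_v^{(j)}(0-)$ is lower semicontinuous. By Lemma 4(iii), $\liminf E_n^+(z)\ge U_+(z)$. The lower endpoint is treated in the same way, which proves (15).

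Almost surely, (15) holds for all rational $z>0$. If $z^2>\mathbb D_{k,j}$, Lemma 4(ii) gives $U_-(z)<0<U_+(z)$, so eventually $l(m^{(j)}(x))\le z^2$. If $z^2<\mathbb D_{k,j}$, then $U_+(z)<0$ or $U_-(z)>0$, because these extrema are attained. In that case $l(m^{(j)}(x))>z^2$ eventually. Thus $l(m^{(j)}(x))\to\mathbb D_{k,j}$.

Next we bound the limit. Borell's (1975) inequality states that, for a measurable set $\mathcal A$ of paths,
$$P\{W^v\in\mathcal A\text{ for some }\|v\|\le z\}\ge\Phi\big(\Phi^{-1}\{P(W\in\mathcal A)\}+z\big),$$
where $\Phi$ is the standard normal distribution function. By Lemma 4(iv), $\lambda=\Phi^{-1}\{P(\psi>0)\}$ is finite. Apply the inequality to $\{y:g[y]^{(j)}(0+)\ge0\}$ and to $\{y:g[y]^{(j)}(0-)\le0\}$. This gives
$$P(\mathbb D_{k,j}>z^2)\le P(d_+>z)+P(d_->z)\le\Phi(-\lambda-z)+\Phi(\lambda-z).$$
Hence $\mathbb D_{k,j}$ is finite. If $k-j$ is odd, then $\lambda=0$ and the right-hand side is $P(\chi_1^2>z^2)$.

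It remains to exclude atoms. By Lemma 4(iii) and (iv), $P(\mathbb D_{k,j}=0)=P(\psi=0)=0$. Suppose that $d_+=z>0$, and let $v$ attain the infimum. From a fixed countable dense subset of the unit sphere of $L^2$, choose $e$ with $\|e-v/z\|<1/2$. Regarding $d_+$ as a function of the path, we have
$$d_+(W^{\epsilon e})\le\|v-\epsilon e\|\le z-\epsilon/2,\qquad0<\epsilon\le z .$$

Let $\mathcal A_e$ be the set of paths with $d_+=z$ for which $d_+(W^{\epsilon e})\le z-\epsilon/2$ throughout this range. It is measurable, because $d_+(W^{\epsilon e})$ is Lipschitz in $\epsilon$. Its translates by $\epsilon\int_0^\cdot e$, $0<\epsilon<z$, are disjoint. If $\mathcal A_e$ had positive Wiener measure, then by the Cameron–Martin theorem so would each of these uncountably many translates, which is impossible. Hence $P(d_+=z)=0$. The same argument applies to $d_-$. □

**Proof of Theorem 3.** The joint convergence is (15). The limits are finite, and they are distinct by Lemma 4(ii). Given two bandwidths, include both in the vector to which Skorokhod's representation is applied in Lemma 5. The process $W_n$ does not involve the bandwidth, so (15) holds for both intervals with the same limits. The differences between their normalized endpoints therefore tend to zero in probability. □
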